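# The exact approximation threshold for nonnegative DS decomposition with modular cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unconstrained maximization of $h=f-g$, where $f$ is monotone submodular and $g$ is a nonnegative modular cost. Chen, Yang, Gao and Jin remarked that their guarantee for this problem cannot be ranked against the $1/2$ of double greedy. We determine the best possible guarantee. If $h$ is nonnegative and $g(OPT)\le s\,h(OPT)$, the approximation threshold for polynomially many value queries is
$$\rho(s)=\max\left\{\tfrac12,\ \left(1+\tfrac1s\right)^{-s}\right\}.$$
For every $0<s<1$, this exceeds both $1/2$ and the ratio $1-s\ln(1+1/s)$ of ROI-Greedy. Beating it by a constant requires exponentially many queries. We also obtain the threshold when nonnegativity is replaced by a bound on the value of the ground set relative to the optimum. Finally, no choice of parameters lets Deterministic Conditioned Greedy reach $\rho(s)$.

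**Keywords:** DS decomposition · Query lower bound · Unconstrained submodular maximization

## 1 Introduction

Two basic problems of submodular maximization have classical solutions. Nemhauser et al. (1978) [15] obtained $1-e^{-1}$ for monotone functions under a cardinality constraint. Buchbinder et al. (2012) [3] obtained $1/2$ for nonnegative functions without constraints, matching the lower bound of Feige et al. (2011) [6].

Many objectives are a benefit minus a cost. Iyer and Bilmes (2012) [12] showed that every set function $h$ equals $f-g$ for some monotone submodular $f$ and $g$, a representation called a DS decomposition. Chen et al. (2020) [4] designed Conditioned Greedy algorithms for it, controlled by two parameter sequences $A(i)$ and $B(i)$. Without constraints they proved
$$E[f(S)-(1-c_g)g(S)]\ge(1-e^{-1})f(OPT)-g(OPT),\tag{1}$$
where $c_g=1-\min_{j:g(j)>0}g(j\mid\Omega\setminus j)/g(j)$ is the curvature of $g$ on the ground set $\Omega$.

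If $g$ is modular, then $h$ is submodular, so double greedy also applies when $h\ge0$. The remark in Section 6.2 of [4] leaves the comparison of the two guarantees unresolved, and its conclusion asks which parameters give the optimal ratio. This paper finds that ratio for modular $g$. It is larger than the maximum of the known guarantees whenever $0<g(OPT)<f(OPT)/2$.

**Definition 1.** Let $s,d>0$. A set $O$ is *$(s,d)$-regular* if
$$h(O)>0,\qquad g(O)\le s\,h(O),\qquad h(O)-h(\Omega)\le d\,h(O).$$
An instance has *type $(s,d)$* if some optimal set is $(s,d)$-regular. Put
$$\rho(s,d)=\begin{cases}1-d+d\left(\dfrac{s}{1+s}\right)^{s/d},&s\le d,\\[2mm] \dfrac1{1+d},&s\ge d.\end{cases}$$

The function $\rho$ is continuous. For $d=1$ the third condition says $h(\Omega)\ge0$, and $\rho(s,1)=\rho(s)$. Our contributions are the following.

- **Lower bound.** On instances of type $(s,d)$ with modular $g$, the ratio $\rho(s,d)+\varepsilon$ requires exponentially many queries. For $d\le1$ the hard functions are nonnegative on all sets (Theorem 1).
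- **Matching algorithm.** On the same class, $\rho(s,d)-\varepsilon$ is attainable with $O(n^3/\varepsilon^2)$ queries for fixed $s,d$ (Theorem 4).
- **Submodular costs.** If $h(\Omega)\ge0$ and $g(OPT)\le s\,h(OPT)$, an efficient algorithm achieves (1) with right side $(\rho(s)-\varepsilon)h(OPT)$. No coefficient larger than $\rho(s)$ is valid for all curvatures (Corollary 2).
- **Limits of Conditioned Greedy.** With any parameters, the deterministic algorithm of [4] has worst-case ratio at most $1-s\ln(1+1/s)$, even for nonnegative $h$ (Theorem 5).

The table compares the guarantees for nonnegative $h$ and modular $g$.

| $s=g(OPT)/h(OPT)$ | 0.1 | 0.25 | 0.4 | 0.75 | 1 |
|---|---|---|---|---|---|
| Inequality (1) | 0.595 | 0.540 | 0.485 | 0.356 | 0.264 |
| ROI-Greedy [13] | 0.760 | 0.598 | 0.499 | 0.365 | 0.307 |
| Double greedy [3] | 0.500 | 0.500 | 0.500 | 0.500 | 0.500 |
| **Threshold $\rho(s)$** | **0.787** | **0.669** | **0.606** | **0.530** | **0.500** |

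Section 2 reviews earlier work, and Section 3 proves the lower bound. Section 4 presents a new algorithm, which Section 5 uses to match the lower bound. Section 6 treats Conditioned Greedy, and Section 7 concludes.

## 2 Related Works

Sviridenko et al. (2017) [18] and Harshaw et al. (2019) [10] proved guarantees of the form (1) for modular costs. Jin et al. (2021) [13] gave ROI-Greedy, which attains $h(OPT)-g(OPT)\ln(f(OPT)/g(OPT))$ without constraints. This is tight when $h$ has arbitrary sign; see also Bodek and Feldman (2022) [2, Theorem 1.1], whose hard instances have very negative $h(\Omega)$. The ROI-Greedy ratio is the limit of $\rho(s,d)$ as $d\to\infty$.

Qi (2022) [17] refined the analysis of double greedy by unequal weights. Mualem and Feldman (2022) [14] proved hardness $1/(2-m)$ for functions of monotonicity ratio $m$. These works underlie the branch $1/(1+d)$, whose algorithmic side is not new. Our new threshold is the branch $s<d<\infty$. Chen and Kuhnle (2026) [5] give guarantees in a different parameter, a curvature of $h$ itself.

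Feldman and Kuhnle (2025) [7] found the optimal trade-off between value and size for monotone functions at each budget density. For densities at most $1/2$ they use the measured continuous greedy of Feldman et al. (2011) [8] and hard instances with a single optimum. Our instances also hide one optimum in a coverage-like function, following [6, 7, 19]. Density bounds alone do not yield our algorithmic result, because $h\ge0$ allows $g(\Omega)/g(OPT)$ to be arbitrarily large.

Our algorithm uses the trajectory $1-e^{-pt}$ of [8] and the exponential weights of Filmus and Ward (2014) [9]. It converts a linearized inequality into an algorithm by online gradient ascent [21], as in [1, 16, 20]. The new step is to raise the starting points of slowly growing coordinates. This gains a term $\beta f(\Omega)$ that offsets a term $\beta g(\Omega)$ in the cost.

## 3 Lower Bound for Value Oracle Algorithms

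We consider
$$\max_{S\subseteq\Omega}\ h(S)=f(S)-g(S),\qquad |\Omega|=n,$$
where $f$ and $g$ are monotone submodular, vanish on $\emptyset$, and are given by value oracles. The function $g$ is modular except in Corollary 2. We write $f(j\mid S)=f(S\cup\{j\})-f(S)$, which is zero for $j\in S$.

**Definition 2.** Fix rationals $0<a\le b$ and a real $\delta\in(0,1)$. Put $q=b/a\ge1$ and $\theta=1/(q+1)\le1/2$. For a set $O$ of size $\theta n$ and any set $S$, let
$$x=\frac{|S\setminus O|}{(1-\theta)n},\qquad y=\frac{|S\cap O|}{\theta n},\qquad z=(1-\theta)x+\theta y=\frac{|S|}{n}.$$
With $X=1-x-\theta\delta$ and $Y=1-y+(1-\theta)\delta$, define on $[0,1]^2$
$$\Phi(x,y)=\begin{cases}1-(1-z)^{q+1},&y-x\le\delta,\\ 1-X^qY,&y-x\ge\delta.\end{cases}$$
The instance is
$$f_O(S)=(1+a)\Phi(x,y),\qquad g(S)=(a+b)z=bx+ay,\qquad h_O=f_O-g.$$

In the first region the values do not depend on $O$. We begin by checking that the instance is valid.

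**Property 1.** *The function $f_O$ is monotone and submodular, and $f_O(\emptyset)=0$.*

*Proof.* In the second region $X,Y>0$. The gradients of the two pieces are
$$\big(q(1-z)^q,\ (1-z)^q\big)\qquad\text{and}\qquad\big(qX^{q-1}Y,\ X^q\big).$$
On the line $y-x=\delta$ we have $X=Y=1-z$, so the values and gradients agree there. Hence $\Phi$ is continuously differentiable.

Since $q\ge1$, both partial derivatives are nonnegative and nonincreasing in each variable on each piece. By continuity this holds on the whole square. Each marginal of $f_O$ is $1+a$ times the integral of a partial derivative over one grid step. So the marginals are nonnegative and nonincreasing. Finally, $\Phi(0,0)=0$. □

**Property 2.** *For fixed $a,b$ and all sufficiently small $\delta$:*

1. *$h_O(S)\le\rho(a,b)$ whenever $y-x\le\delta$;*
2. *$O$ is optimal, $1-(1+a)\delta\le h_O(O)\le1$, $g(O)=a$ and $h_O(\Omega)=1-b$;*
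3. *if $b\le1$, then $h_O\ge0$ on all sets.*

*Proof.* Let $\Psi=(1+a)\Phi-bx-ay$. In the first region $\Psi$ equals the concave function
$$H(z)=(1+a)\big(1-(1-z)^{q+1}\big)-(a+b)z,$$
with $H(0)=0$ and $H(1)=1-b$. Since $a+b=a(q+1)$, its derivative vanishes at $1-z=u:=(a/(1+a))^{1/q}$. Thus
$$\max H=1+a-au-(a+b)(1-u)=1-b+bu=\rho(a,b)\in(0,1).$$
This proves the first claim.

Next, $\Psi(0,1)=1-(1+a)(1-\theta\delta)^q(1-\theta)\delta$. This gives the bounds on $h_O(O)$, and it exceeds $\rho(a,b)$ for small $\delta$. In the second region $\Psi$ is affine in $y$, so its maximum there lies on $y-x=\delta$ or on $y=1$. The former line belongs to the first region. On the latter,
$$\partial_x\Psi\le(1+a)q\delta-b<0$$
for small $\delta$. Hence $(0,1)$ is a global maximizer, which proves the second claim.

Finally, $\Psi$ is concave in each variable, so it attains its minimum at a corner of the square. We have $\Psi(0,1)>0$. The other three corners lie in the first region, and $H\ge0$ on $[0,1]$ when $b\le1$. □

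**Theorem 1.** *For all $s,d,\varepsilon>0$ there is $c>0$ such that the following holds for infinitely many $n$. Every randomized algorithm making at most $e^{cn}$ queries has*
$$E[h(S)]<(\rho(s,d)+\varepsilon)\,h(OPT)$$
*on some instance of type $(s,d)$ in which $g$ is a multiple of cardinality. If $d\le1$, the instance can be taken with $h\ge0$ everywhere.*

*Proof.* By continuity, choose rationals $a\le b$ close to $\min\{s,d\}$ and $d$, respectively, with
$$a<s,\qquad b<d,\qquad \rho(a,b)<\rho(s,d)+\varepsilon/2.$$
As $\delta\to0$ we have $h_O(O)\to1$. So we can fix $\delta$ such that Property 2 holds, $O$ is $(s,d)$-regular, and
$$\rho(a,b)<(\rho(s,d)+\varepsilon/2)\,h_O(O).\tag{2}$$

Let $\theta n$ be an integer and choose $O$ uniformly among the sets of that size. For a fixed $S$, the variable $y$ is the mean of $\theta n$ samples without replacement from a 0–1 population of mean $z$. Also $y-z=(1-\theta)(y-x)$. Hoeffding's inequality [11] gives
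$$\Pr[y-x>\delta]\le\Pr[y-z>\delta/2]\le e^{-\theta\delta^2n/2}.$$

Set $c=\theta\delta^2/4$. Fix the algorithm's random choices, and answer its queries to $f$ by $(1+a)(1-(1-|S|/n)^{q+1})$. The resulting queries and output are independent of $O$. With probability at least $1-(e^{cn}+1)e^{-2cn}=1-o(1)$, all these sets satisfy $y-x\le\delta$.

In that event the algorithm behaves identically on $f_O$, and its output has value at most $\rho(a,b)$. Otherwise the value is at most $1$. Averaging shows that some fixed $O$ has $E[h_O(S)]\le\rho(a,b)+o(1)$, and (2) finishes the bound. If $d\le1$, then $b<1$, so $h_O\ge0$. □

## 4 Conditioned Ascent Algorithm

Conditioned Greedy accepts an element when a weighted difference of its marginal benefit and its cost is positive. We use such a difference to raise or lower a growth rate $p_j\in[0,1]$ for each element $j$.

The parameters are $T>0$ and $\theta\in(0,1/2]$. Put
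$$u=e^{-\theta T},\qquad\lambda=Tu,\qquad\beta=1-u(1+\theta T),\qquad\gamma=1-e^{-T}-\beta.$$
The line $\beta+\lambda p$ is tangent to the concave function $1-e^{-pT}$ at $p=\theta$. Therefore
$$1-e^{-pT}\le\beta+\lambda p\qquad(0\le p\le1).\tag{3}$$
Taking $p=0$ and $p=1$ gives $\beta\ge0$ and $\gamma\le\lambda$. Also $\beta<1$ and $\gamma=u(1+\theta T)-e^{-T}>0$.

**Definition 3.** Let $\tau$ be a random time with mass $e^{-T}$ at $0$ and density $e^{t-T}$ on $(0,T]$. For a number $p\in[0,1]$, define
$$\kappa(p)=\min\left\{1,\ \frac{1-\beta}{E[e^{-p\tau}]}\right\},\qquad x_p(t)=1-\kappa(p)e^{-pt}.$$
For a vector $\mathbf p\in[0,1]^\Omega$, the random set $R(\mathbf p,t)$ contains each $j$ independently with probability $x_{p_j}(t)$.

Let $K=\max_j\max\{f(j),\lambda g(j)\}$. We assume $K>0$, since otherwise $h\equiv0$.

> **Algorithm 1: Conditioned Ascent**
>
> Input: parameters $T,\theta$ and number of rounds $N$
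>
> 1. Set $\mathbf p^0\leftarrow\mathbf 0$ and $\eta\leftarrow1/(K\sqrt N)$.
> 2. For $i=0$ to $N-1$:
>    - Draw $\tau$, and then draw $R=R(\mathbf p^i,\tau)$.
>    - Set $w^i_j\leftarrow\mathbf 1[\tau>0]\,f(j\mid R)-\lambda g(j)$ for every $j$.
>    - Let $\mathbf p^{i+1}$ be the Euclidean projection of $\mathbf p^i+\eta\mathbf w^i$ onto $[0,1]^\Omega$.
> 3. Choose $I$ uniformly from $\{0,\dots,N-1\}$ and return $S=R(\mathbf p^I,T)$.

The algorithm makes $O(nN)$ queries. Its analysis uses one identity twice. For a continuously differentiable $\varphi$, integrating the derivative of $e^{t-T}\varphi(t)$ over $[0,T]$ gives
$$\varphi(T)=E\big[\varphi(\tau)+\mathbf 1[\tau>0]\,\varphi'(\tau)\big].\tag{4}$$

The next property explains the choice of $\kappa$. It gives every element probability at least $\beta$ at the random time, while the final probability stays below the tangent in (3).

**Property 3.** *For every $p\in[0,1]$, we have $E[x_p(\tau)]\ge\beta$ and $x_p(T)\le\beta+\lambda p$.*

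*Proof.* The first claim holds because $\kappa(p)E[e^{-p\tau}]\le1-\beta$. If $\kappa(p)=1$, the second claim is (3).

Otherwise $E[x_p(\tau)]=\beta$ and $\kappa(p)\ge1-\beta$. Since $x_p'=p(1-x_p)$, identity (4) gives
$$x_p(T)=\beta+p\big(1-\beta-\kappa(p)e^{-T}\big)\le\beta+p(1-\beta)(1-e^{-T}).$$
Using $\theta\le1/2$,
$$(1-\beta)(1-e^{-T})\le u(1+T/2)(1-e^{-T})\le uT=\lambda.$$
The last inequality is equivalent to $\tanh(T/2)\le T/2$. □

We also need a standard consequence of submodularity.

**Property 4.** *Suppose a random set $W$ contains each element of $\Omega$ with probability at least $\beta$, and each element of $O$ with probability at least $\beta+\gamma$. Then $E[f(W)]\ge\beta f(\Omega)+\gamma f(O)$.*

*Proof.* Order $\Omega$ with $O$ first, and let $m_j\ge0$ be the marginal of $j$ with respect to all its predecessors. Submodularity gives $f(W)\ge\sum_{j\in W}m_j$. Take expectations and use $\sum_{j\in O}m_j=f(O)$ and $\sum_{j\in\Omega}m_j=f(\Omega)$. □

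These properties bound the value of the output in terms of the update direction.

**Theorem 2.** *Fix $\mathbf p\in[0,1]^\Omega$, and let $\bar{\mathbf w}$ be the expectation of $\mathbf w^i$ given $\mathbf p^i=\mathbf p$. For every $O\subseteq\Omega$,*
$$E[h(R(\mathbf p,T))]\ge\gamma f(O)-\lambda g(O)+\beta h(\Omega)-\langle\bar{\mathbf w},\mathbf 1_O-\mathbf p\rangle.$$

*Proof.* Write $R=R(\mathbf p,\tau)$ and $v_j=E[\mathbf 1[\tau>0]f(j\mid R)]$, so that $\bar w_j=v_j-\lambda g(j)$. The function $\varphi(t)=E[f(R(\mathbf p,t))]$ is multilinear in the inclusion probabilities. Since $x_p'=p(1-x_p)$,
$$\varphi'(t)=\sum_jp_j\,E[f(j\mid R(\mathbf p,t))].$$
By (4), $\varphi(T)=E[f(R)]+\langle\mathbf v,\mathbf p\rangle$.

Let $W=R\cup O$ if $\tau>0$, and $W=R$ otherwise. Submodularity gives
$$E[f(W)]\le E[f(R)]+\langle\mathbf v,\mathbf 1_O\rangle.$$
By Property 3, every element lies in $W$ with probability at least $\beta$. Elements of $O$ do so with probability at least $\Pr[\tau>0]=\beta+\gamma$. Property 4 now yields
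$$\varphi(T)\ge\beta f(\Omega)+\gamma f(O)-\langle\mathbf v,\mathbf 1_O-\mathbf p\rangle.\tag{5}$$

For the cost, modularity and Property 3 give
$$E[g(R(\mathbf p,T))]\le\beta g(\Omega)+\lambda\sum_jp_jg(j)=\beta g(\Omega)+\lambda g(O)-\lambda\sum_jg(j)(\mathbf 1_O-\mathbf p)_j.\tag{6}$$
Subtract (6) from (5). □

**Theorem 3.** *For every $O\subseteq\Omega$, the output of Algorithm 1 satisfies*
$$E[h(S)]\ge\gamma f(O)-\lambda g(O)+\beta h(\Omega)-\frac{nK}{\sqrt N}.$$

*Proof.* We use the argument of Zinkevich [21]. We have $|w^i_j|\le K$, and projection does not increase the distance to $\mathbf 1_O$. Hence
$$\|\mathbf p^{i+1}-\mathbf 1_O\|^2\le\|\mathbf p^i-\mathbf 1_O\|^2-2\eta\langle\mathbf w^i,\mathbf 1_O-\mathbf p^i\rangle+\eta^2nK^2.$$
Summing over $i$ gives
$$\sum_{i<N}\langle\mathbf w^i,\mathbf 1_O-\mathbf p^i\rangle\le\frac n{2\eta}+\frac{\eta nK^2N}{2}=nK\sqrt N.$$
Apply Theorem 2 conditionally on each $\mathbf p^i$, take expectations, and average over $i$. □

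## 5 Two Cases for the Matching Guarantee

**Theorem 4.** *Let $g$ be modular. Given $s,d>0$ and $\varepsilon\in(0,1)$, a randomized algorithm with $O_{s,d}(n^3/\varepsilon^2)$ queries and arithmetic operations returns $S$ such that*
$$E[h(S)]\ge(\rho(s,d)-\varepsilon)\,h(O)$$
*for every $(s,d)$-regular set $O$.*

The proof follows the two branches of $\rho$.

### 5.1 Case 1: $s<d$

First replace the cost of each $j$ by
$$\tilde g(j)=\max\{0,\ h(\Omega\setminus j)-h(\Omega)\},$$
and replace $f$ by $\tilde f=h+\tilde g$. The function $\tilde f$ is submodular. It is monotone because, for $j\notin S$,
$$\tilde f(j\mid S)\ge h(j\mid\Omega\setminus j)+\tilde g(j)\ge0.$$
Monotonicity of $f$ gives $\tilde g\le g$. Thus $h$ is unchanged and $O$ remains regular. We drop the tildes.

Run Algorithm 1 with
$$\theta=\frac s{s+d},\qquad T=\frac{s+d}{d}\ln\left(1+\frac1s\right),\qquad N=\left\lceil\frac{n^2(1+\lambda)^2(1+d)^2}{\varepsilon^2}\right\rceil.$$
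Return the best among its output, the sets $\{j\}$, and the sets $\Omega\setminus j$.

If one of these $2n$ extra sets has value at least $h(O)$, we are done. Otherwise $g(j)\le d\,h(O)$ and $f(j)=h(j)+g(j)\le(1+d)h(O)$ for all $j$. Then $K\le(1+\lambda)(1+d)h(O)$, so the error in Theorem 3 is at most $\varepsilon h(O)$.

Since $\lambda\ge\gamma$ and $\beta\ge0$, regularity gives
$$\begin{aligned}\gamma f(O)-\lambda g(O)+\beta h(\Omega)&=\gamma h(O)-(\lambda-\gamma)g(O)+\beta h(\Omega)\\&\ge\big[(1+s)\gamma-s\lambda+(1-d)\beta\big]h(O).\end{aligned}$$
Our parameters satisfy $u=(s/(1+s))^{s/d}$ and $e^{-T}=us/(1+s)$. Hence $(1+s)\gamma=u+(1+s)u\theta T$, and the bracket equals
$$1-d+du+uT\big((s+d)\theta-s\big)=1-d+du=\rho(s,d).$$

### 5.2 Case 2: $s\ge d$

Here randomized double greedy [3] suffices. For completeness we give the weighted analysis, whose idea is due to Qi [17].

Start with $X=\emptyset$ and $Y=\Omega$. For each $j$ in turn, put $a=h(j\mid X)$ and $b=-h(j\mid Y\setminus j)$.

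- If $b\le0$, add $j$ to $X$.
- Otherwise, if $a\le0$, delete $j$ from $Y$.
- Otherwise, add $j$ with probability $a/(a+b)$ and delete it with the remaining probability.

At the end $X=Y=S$. Fix $t\in[0,1]$, put $Z=(O\cup X)\cap Y$, and consider
$$P=(1-t)^2h(X)+t^2h(Y)+2t(1-t)h(Z).$$
Submodularity gives $-b\le h(j\mid Z\setminus j)\le a$. So no term of $P$ decreases in the first two cases. In the third case $Z$ changes under only one outcome, and the expected decrease of $h(Z)$ is at most $ab/(a+b)$. The expected change of $P$ is then at least $((1-t)a-tb)^2/(a+b)\ge0$.

Comparing the final and initial values of $P$,
$$E[h(S)]\ge2t(1-t)h(O)+t^2h(\Omega)\ge\big(2t-(1+d)t^2\big)h(O).$$
The choice $t=1/(1+d)$ gives $\rho(s,d)$. This completes the proof of Theorem 4. □

Taking $d=1$ in Theorems 1 and 4 gives the threshold in the abstract.

**Corollary 1.** *Fix $s>0$. On instances with modular $g$, nonnegative $h$ and $g(OPT)\le s\,h(OPT)$, the supremum of the ratios attainable with polynomially many queries is $\max\{1/2,(1+1/s)^{-s}\}$.*

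The algorithm also strengthens (1) for general submodular costs.

**Corollary 2.** *Let $g$ be monotone submodular with curvature $c_g$. On instances of type $(s,d)$, polynomially many queries suffice to obtain*
$$E[f(S)-(1-c_g)g(S)]\ge(\rho(s,d)-\varepsilon)\,h(OPT).$$
*No coefficient larger than $\rho(s,d)$ can be guaranteed for all curvatures with polynomially many queries.*

*Proof.* We may assume $\varepsilon<\rho(s,d)$. As in [4], let $\ell(S)=\sum_{j\in S}g(j\mid\Omega\setminus j)$. Then $(1-c_g)g\le\ell\le g$, and $g-\ell$ is monotone.

Let $O$ be a regular optimum and $h'=f-\ell$. We have
$$h'(O)\ge h(O),\qquad\ell(O)\le g(O),\qquad h'(O)-h'(\Omega)\le h(O)-h(\Omega).$$
So $O$ is $(s,d)$-regular for $(f,\ell)$. Apply Theorem 4 and use $f-(1-c_g)g\ge h'$. The second statement follows from Theorem 1, where $c_g=0$. □

**Remark.** With $z=s\ln(1+1/s)$, ROI-Greedy guarantees $1-z$, while the threshold for $s\le1$ is $e^{-z}$. The algorithm of Corollary 1 need not know $s$. Since $\rho(s)$ extends continuously to $[0,1]$, it can try a finite grid of values, run double greedy as well, and keep the best set.

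## 6 Two Limits of Conditioned Greedy

In round $i$, the algorithms of [4] give element $j$ the score
$$A(i+1)f(j\mid S_i)-B(i+1)g(j\mid\Omega\setminus j),\qquad A,B\ge0.$$
The deterministic version considers an element of maximum score in each of $k$ rounds. The random version considers a uniformly random element in each of $n$ rounds. Both add the element if its score is positive.

### 6.1 The deterministic version

We adapt the classical tight example for greedy [15], using few enough decoys to keep $h$ nonnegative.

**Theorem 5.** *For all $s,\varepsilon>0$ there is an instance with modular $g$, nonnegative $h$, $h(OPT)=1$ and $g(OPT)=s$ on which Deterministic Conditioned Greedy obtains at most $1-s\ln(1+1/s)+\varepsilon$. This holds for every $k$ and all nonnegative $A(i),B(i)$.*

*Proof.* Let $\Omega$ be the disjoint union of $O$ and $D$, where $|O|=m\ge3$ and $|D|=M=\lceil m\ln(1+1/s)\rceil$. Put $\mu=1-1/(m-1)$, $y=|S\cap O|/m$ and $l=|S\cap D|$. Define
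$$f(S)=(1+s)\big(1-(1-y)\mu^l\big),\qquad g(S)=s|S|/m.$$
The marginal of $f$ is $(1+s)\mu^l/m$ for a new element of $O$, and $(1+s)(1-y)\mu^l/(m-1)$ for a new element of $D$. So $f$ is monotone submodular. Moreover,
$$h(S)=y\,(1-sl/m)+(1-y)\chi(l),\qquad\chi(l)=(1+s)(1-\mu^l)-sl/m.\tag{7}$$

As $m\to\infty$, we have $\chi(l)=(1+s)(1-e^{-t})-st+o(1)$ uniformly for $l\le M$, where $t=l/m$. The limiting function is maximized at $t=\ln(1+1/s)$. Therefore $\max_l\chi(l)$, $\chi(M)$ and $1-sM/m$ all tend to
$$L=1-s\ln(1+1/s)\in(0,1).$$
The function $\chi$ is concave and $\chi(0)=0$. For large $m$, equation (7) thus shows that $h\ge0$ and that $O$ is optimal, with $h(O)=1$ and $g(O)=s$.

All elements have the same cost. A round with $A(i+1)=0$ adds nothing. In any other round with $S_i\subsetneq D$, only unused elements of $D$ have maximum score. So the output is a subset or a superset of $D$. By (7), its value is at most $\max\{\max_l\chi(l),\,1-sM/m\}=L+o(1)$. □

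Since $L<\rho(s)$ for every $s>0$, even parameters chosen with knowledge of the instance cannot make this algorithm optimal.

### 6.2 The random version

Take $f(S)=(1+s)|S|$ and $g(S)=s|S|$. Each element is considered with probability $1-(1-1/n)^n$, so the ratio is at most $1-e^{-1}+o(1)$ for all parameters. Since $\rho(0.3)>0.64$, Random Conditioned Greedy misses the threshold for every $s\le0.3$.

## 7 Conclusions

For unconstrained DS decomposition with modular cost, the approximation threshold on instances of type $(s,d)$ is $\rho(s,d)$. Double greedy attains it for $s\ge d$, and the ROI-Greedy bound is its limit as $d\to\infty$. Conditioned Ascent approaches it in the remaining range. For nonnegative $h$, a constant better than $1/2$ can be guaranteed exactly when $s<1$.

Two questions remain open. Corollary 2 is tight at $c_g=0$, but we have not determined the best coefficient at each fixed positive curvature. We also do not know the threshold for nonnegative $h$ under a cardinality constraint, which raising the starting points may violate.
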